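\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[comma]{natbib}
\numberwithin{equation}{section}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Definition}{Definition}[section]

\def\cinP{\stackrel{P}{\to}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\one{\mathbf{1}}

\begin{document}

\title[QQ Plots and Monotone Sets]{QQ Plots, Monotone Sets\\ and Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a sample with a regularly varying tail of index $-\alpha$, the
logarithmic QQ plot of the upper order statistics converges, as a random
closed set, to a half line of slope $1/\alpha$, and its least squares slope
converges to $1/\alpha$. We give a short proof of this theorem of Das and
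Resnick, under the original hypotheses, which looks at one order statistic at
a time. A QQ plot is a monotone set, so if it comes near each point of the
line it has to stay away from all other points. The set convergence thereby
reduces to Chebyshev's inequality. The slope needs in addition only Markov's
inequality and dominated convergence. The same monotonicity argument gives
almost sure convergence of the QQ plot against a known distribution.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

To judge whether data are heavy tailed, one often plots the logarithms of the
largest observations against exponential quantiles and looks for a straight
line. Let $X_1,X_2,\dots$ be iid with distribution $F$, and assume that
$\bar F=1-F$ is regularly varying with index $-\alpha<0$, written
$\bar F\in RV_{-\alpha}$. This means that $\bar F$ is positive and
\begin{equation}\label{eqn:rv}
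\lim_{x\to\infty}\bar F(\lambda x)/\bar F(x)=\lambda^{-\alpha},\qquad \lambda>0.
\end{equation}
Order the first $n$ observations as $X_{(1)}\ge\dots\ge X_{(n)}$, and take
integers $k=k(n)\to\infty$ with $k/n\to0$. The plot, with its lowest point
moved to the origin, and the half line it should resemble are
\begin{equation}\label{eqn:sets}
\cS_n':=\Bigl\{\Bigl(-\log\frac jk,\ \log\frac{X_{(j)}}{X_{(k)}}\Bigr):
1\le j\le k\Bigr\},\qquad
\cT:=\Bigl\{\Bigl(x,\frac x\alpha\Bigr):x\ge0\Bigr\}.
\end{equation}
Write $LS$ for the slope of the least squares line through a finite set. The
main result of \citet[Propositions 4.1 and 6.1]{DR} is that
\begin{equation}\label{eqn:main}
\cS_n'\cinP\cT\ \text{ in the Fell topology},\qquad\text{and}\qquad
LS(\cS_n')\cinP\frac1\alpha .
\end{equation}
(We follow the numbering of the arXiv version.) Consistency of the slope goes
back to \citet{KR}; see also \citet{BVT}. The purpose of this paper is to
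prove \eqref{eqn:main} more simply, with no additional assumption on $F$ or
$k$.

Das and Resnick obtain the first limit from the convergence of the tail
quantile process in a Skorohod space, which is quoted from \citet{R07}. They
pass to almost surely convergent subsequences and verify both halves of a
sequential criterion for set convergence. Later work on such plots
\citep{GR,DG} also begins with a functional limit theorem. For the second
limit, Das and Resnick truncate the plot to a box, apply a continuity theorem
for $LS$, and remove the truncation using the tail empirical measure,
Karamata's theorem and the consistency of Hill's estimator. The more direct
route of \citet{KR} combines the consistency of Hill's estimator with
Potter's bounds and R\'enyi's representation of order statistics.

Our proof invokes none of these theorems. It rests on two observations.
First, for monotone sets the ``miss'' half of Fell convergence to a line
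follows from the ``hit'' half, and to hit an open set one needs just one
point of the plot. No uniform convergence has to be proved. Second, the error
in the slope is controlled by a weighted area between the plot and the line,
and the mean of such an area is an integral of probabilities concerning
single order statistics. No truncation is required. Thus the joint law of the
order statistics never enters.

Section \ref{sec:prelim} contains the two lemmas we need, one on monotone
sets and one on a single order statistic. Section \ref{sec:known} treats a
known distribution. The first limit in \eqref{eqn:main} is proved in Section
\ref{sec:rv} and the second in Section \ref{sec:slope}. In between, Section
\ref{sec:ls} gives a brief proof of the continuity theorem for $LS$. Sections
\ref{sec:known} and \ref{sec:ls} are included so that every proposition of
\citet{DR} is covered; the proof of \eqref{eqn:main} does not use them.

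\section{Preliminaries}\label{sec:prelim}

\subsection{The Fell topology and convergence in probability}
Let $\F$ be the family of closed subsets of $\R^2$. Its Fell topology is
generated by the classes $\{C:C\cap G\neq\emptyset\}$ with $G$ open and
$\{C:C\cap K=\emptyset\}$ with $K$ compact. It is metrizable \citep{Mat}, and
$d_\F$ denotes any compatible metric. Each neighborhood of a fixed $L\in\F$
contains a finite intersection of generating classes to which $L$ belongs.
Hence random closed sets $C_n$ satisfy $C_n\cinP L$ exactly when
\begin{align}
P[C_n\cap G\ne\emptyset]&\to1\quad\text{for each open $G$ meeting $L$},
\label{eqn:hit}\\
P[C_n\cap K=\emptyset]&\to1\quad\text{for each compact $K$ disjoint from $L$}.
\label{eqn:miss}
\end{align}
For non-random $C_n$ these conditions describe ordinary convergence in $\F$.

\subsection{Monotone sets}
\begin{Definition}
A set $C\subset\R^2$ is \emph{monotone} if $(x-x')(y-y')\ge0$ whenever
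$(x,y)$ and $(x',y')$ belong to $C$.
\end{Definition}

A QQ plot pairs two lists sorted in the same order, so it is monotone. The
following lemma is an elementary planar version of a principle known from
graph convergence of maximal monotone operators \citep{Att,RW}.
\citet{Seg} combines monotone operators with the Fell topology to study
estimated transport plans.

\begin{Lemma}\label{lem:mono}
Let $I\subset\R$ be a closed interval, $c>0$ and $L=\{(x,cx):x\in I\}$. If
$C_n$ are monotone random closed subsets of $I\times cI$ satisfying
\eqref{eqn:hit}, then $C_n\cinP L$.
\end{Lemma}

\begin{proof}
Let $K$ be compact and disjoint from $L$. In checking \eqref{eqn:miss} we may
assume $K\subset I\times cI$. Given $q=(u,cv)\in K$, put $m=(u+v)/2$. Then
$(m,cm)\in L$, and since $u\ne v$,
$$(u-m)(cv-cm)=-c(u-v)^2/4<0 .$$
This strict inequality persists when $q$ and $(m,cm)$ range over small open
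neighborhoods $U_q$ and $G_q$ respectively. So a monotone set which hits
$G_q$ misses $U_q$. Cover $K$ by $U_{q_1},\dots,U_{q_r}$. By \eqref{eqn:hit},
\[
P[C_n\cap K\ne\emptyset]\le\sum_{i=1}^r P[C_n\cap G_{q_i}=\emptyset]\to0 .
\qedhere
\]
\end{proof}

\subsection{A single upper order statistic}\label{subsec:one}
Assume \eqref{eqn:rv}, $k\to\infty$ and $k/n\to0$. Let
$F^\leftarrow(p)=\inf\{x:F(x)\ge p\}$ and $b=b_n=F^\leftarrow(1-k/n)$. Since
$\bar F$ is positive, $b\to\infty$. For $0<t\le1$ set
$$
\xi_n(t)=-\log\frac{\lceil kt\rceil}{k},\qquad
Z_n(t)=\log\frac{X_{(\lceil kt\rceil)}}{b},\qquad
z(t)=-\frac1\alpha\log t .
$$
To have all logarithms defined, we replace $X_i$ by $\max(X_i,1)$ whenever
\eqref{eqn:rv} is assumed. This preserves \eqref{eqn:rv}. Part (i) below with
$t=1$ gives $P[X_{(k)}>1]\to1$ for the modified sample, so with probability
tending to one the plot is unaffected.

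\begin{Lemma}\label{lem:one}
Under these assumptions:
\begin{enumerate}
\item[(i)] $Z_n(t)\cinP z(t)$ for each fixed $t\in(0,1]$.
\item[(ii)] There is $n_0$ such that
$P[Z_n(t)>y]\le t^{-1}e^{-\alpha\lfloor y\rfloor/2}$ for all $n\ge n_0$,
$t\in(0,1]$ and $y\ge0$.
\end{enumerate}
\end{Lemma}

\begin{Remark}
Part (i) is classical, and so is the method of counting exceedances; compare
\citet[Chapter 4]{R07}. Markov's inequality is applied to such counts in
\citet[Section 6]{DR} as well. We give the whole argument.
\end{Remark}

\begin{proof}
For $y\in\R$ let $N_n(y)=\#\{i\le n:X_i>be^y\}$. Then
\begin{equation}\label{eqn:switch}
Z_n(t)>y\quad\text{if and only if}\quad N_n(y)/k\ge t .
\end{equation}

(i) For $0<\lambda<1$, the definition of $b$ gives
$\bar F(b)\le k/n<\bar F(\lambda b)\sim\lambda^{-\alpha}\bar F(b)$. Letting
$\lambda\uparrow1$ shows $\bar F(b)\sim k/n$. Thus $N_n(y)/k$ has mean
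$(n/k)\bar F(be^y)\to e^{-\alpha y}$ and variance at most
$\E N_n(y)/k^2\to0$. By Chebyshev's inequality,
\begin{equation}\label{eqn:count}
N_n(y)/k\cinP e^{-\alpha y},\qquad y\in\R .
\end{equation}
By \eqref{eqn:switch}, $P[Z_n(t)>y]$ tends to $1$ if $y<z(t)$ and to $0$ if
$y>z(t)$.

(ii) Choose $n_0$ so that $\bar F(ex)\le e^{-\alpha/2}\bar F(x)$ whenever
$x\ge b_n$ and $n\ge n_0$. Iterating gives
$\bar F(be^y)\le e^{-\alpha\lfloor y\rfloor/2}\bar F(b)$, and so
$\E N_n(y)/k\le e^{-\alpha\lfloor y\rfloor/2}$. Now apply Markov's inequality
to \eqref{eqn:switch}.
\end{proof}

\section{QQ plots: The case of a known distribution}\label{sec:known}

We first use Lemma \ref{lem:mono} on the classical plot. The result is
Proposition 3.2 of \citet{DR}, with almost sure convergence in place of
convergence in probability.

\begin{Proposition}\label{prop:known}
Let $X_1,X_2,\dots$ be iid with a continuous distribution function $F$ that
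is strictly increasing on its support $I$. Order the first $n$ observations
as $X_{1:n}\le\dots\le X_{n:n}$. Then almost surely, in $\F$,
$$\Bigl\{\Bigl(F^\leftarrow\Bigl(\frac i{n+1}\Bigr),X_{i:n}\Bigr):
1\le i\le n\Bigr\}\to\{(x,x):x\in I\}.$$
\end{Proposition}

\begin{proof}
The set $I$ is a nondegenerate closed interval, since $F$ has no atoms and
would take equal values at the two ends of a gap. Let $F_n$ be the empirical
distribution function. With probability one, every $X_i$ lies in $I$ and, by
the strong law, $F_n(r)\to F(r)$ for all rational $r$. Fix such an outcome.
The plots are then non-random monotone subsets of $I^2$.

An open set meeting the diagonal of $I^2$ contains a square $[r,s]^2$ with
rational $r<s$ in $I$. Take $p$ with $F(r)<p<F(s)$ and put
$i=\lceil np\rceil$. For large $n$ we have $F(r)<i/(n+1)<F(s)$ and
$F_n(r)<i/n<F_n(s)$, which places the $i$th point of the plot in the square.
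Lemma \ref{lem:mono} applies with $c=1$.
\end{proof}

\begin{Remark}
For nonempty closed subsets of a fixed compact set, Fell convergence is
convergence in the Hausdorff metric. So the uniform case
\citep[Proposition 3.1]{DR} is included. The exponential case is immediate,
and the Pareto case follows on considering $\alpha\log X_i$ and rescaling the
vertical axis.
\end{Remark}

\section{QQ plots: The case of a regularly varying tail}\label{sec:rv}

Besides the sets in \eqref{eqn:sets}, consider their translates
$$\cS_n=\cS_n'+\boldsymbol a_n,\qquad \cT_n=\cT+\boldsymbol a_n,\qquad
\boldsymbol a_n=\Bigl(-\log\frac k{n+1},\ \log X_{(k)}\Bigr).$$
Thus $\cS_n$ consists of the points $(-\log\frac j{n+1},\log X_{(j)})$,
$1\le j\le k$.

\begin{Proposition}\label{prop:rv}
Let $X_1,X_2,\dots$ be iid with $\bar F\in RV_{-\alpha}$, $\alpha>0$, and let
$k\to\infty$, $k/n\to0$. Then $\cS_n'\cinP\cT$ in $\F$, and
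$d_\F(\cS_n,\cT_n)\cinP0$.
\end{Proposition}

\begin{Remark}
\citet{DR} state the second assertion and establish the first in the course
of proving it. The first is the substantial one, and it is the form quoted by
\citet{DG}. The second holds simply because both sets drift to infinity,
where the Fell topology cannot tell them apart; compare
\citet[Remark 3.3]{GR}.
\end{Remark}

\begin{proof}
The set $\cS_n'$ is a monotone subset of $[0,\infty)^2$. For each
$t\in(0,1]$, Lemma \ref{lem:one}(i) gives
$$\cS_n'\ni\bigl(\xi_n(t),\,Z_n(t)-Z_n(1)\bigr)\cinP
\Bigl(-\log t,\,-\frac1\alpha\log t\Bigr).$$
Every point of $\cT$ is such a limit, so \eqref{eqn:hit} holds. Lemma
\ref{lem:mono}, with $I=[0,\infty)$ and $c=1/\alpha$, yields
$\cS_n'\cinP\cT$.

Both $\cS_n$ and $\cT_n$ lie in the half plane $x\ge\log((n+1)/k)$, which
eventually misses any given compact set. Hence both converge to
$\emptyset\in\F$, and the triangle inequality gives the second assertion.
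\end{proof}

\section{Least squares line through a bounded set}\label{sec:ls}

Convergence of sets does not by itself force convergence of least squares
slopes \citep[Example 5.1]{DR}. The sufficient condition in Proposition 5.1
of that paper can be derived from the Cauchy--Schwarz inequality.

\begin{Proposition}\label{prop:ls}
Let finite sets $C_n\subset\R^2$ converge in the Hausdorff metric to a
bounded segment of the line $y=mx+c$. Let $(\bar x,\bar y)$ be the centroid
of $C_n$. Suppose that, for some $\delta>0$, the proportion of points of
$C_n$ with $\max(|x-\bar x|,|y-\bar y|)<\delta$ tends to $p<1$. Then
$LS(C_n)\to m$.
\end{Proposition}

\begin{proof}
Write the points of $C_n$ as $(x_i,mx_i+c+e_i)$, so that
$\eta_n:=\max_i|e_i|\to0$. Let $\sigma_n^2$ be the average of
$(x_i-\bar x)^2$. A point not counted in the stated proportion satisfies
$\delta\le(1+|m|)|x_i-\bar x|+2\eta_n$. Hence
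$\liminf\sigma_n^2\ge(1-p)\delta^2/(1+|m|)^2>0$, and
\[
|LS(C_n)-m|=\frac{|\sum_i(x_i-\bar x)e_i|}{\sum_i(x_i-\bar x)^2}
\le\frac{\eta_n}{\sigma_n}\to0 .\qedhere
\]
\end{proof}

\section{The LS slope and the tail index}\label{sec:slope}

We return to the heavy tailed plot. Its slope is handled directly from Lemma
\ref{lem:one}.

\begin{Proposition}\label{prop:slope}
Under the assumptions of Proposition \ref{prop:rv},
$$LS(\cS_n)=LS(\cS_n')\cinP\frac1\alpha .$$
\end{Proposition}

\begin{proof}
Put $w(t)=1-\log t$. We first show that
\begin{equation}\label{eqn:area}
A_n:=\int_0^1w(t)\,|Z_n(t)-z(t)|\,dt\cinP0 .
\end{equation}
We slice the area horizontally, as in the familiar identity between the $L^1$
distances of quantile functions and of distribution functions. For $u,v\ge0$
we have $|u-v|=\int_0^\infty|\one_{[u>y]}-\one_{[v>y]}|\,dy$. Let
$Z_n^+=\max(Z_n,0)$. Since $\one_{[z(t)>y]}$ is a non-random $0$ or $1$,
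Fubini's theorem gives
\begin{equation}\label{eqn:fubini}
\E\int_0^1w\,|Z_n^+-z|\,dt
=\int_0^1\!\!\int_0^\infty w(t)\,
\bigl|P[Z_n(t)>y]-\one_{[z(t)>y]}\bigr|\,dy\,dt .
\end{equation}
By Lemma \ref{lem:one}(i), the integrand on the right tends to $0$ whenever
$y\ne z(t)$. For $n\ge n_0$, the probability and the indicator both lie
between $0$ and
$$\min\bigl(1,\ t^{-1}e^{-\alpha\lfloor y\rfloor/2}\bigr)
\le t^{-1/2}e^{-\alpha\lfloor y\rfloor/4}.$$
For the probability this is Lemma \ref{lem:one}(ii), and for the indicator it
holds because $z(t)>y$ means $t<e^{-\alpha y}$. The function
$w(t)t^{-1/2}e^{-\alpha\lfloor y\rfloor/4}$ is integrable on
$(0,1]\times[0,\infty)$, so \eqref{eqn:fubini} tends to $0$ by dominated
convergence. Moreover $Z_n(t)\ge Z_n(1)$ for all $t$, whence
$0\le Z_n^+-Z_n\le|Z_n(1)|\cinP0$. As $\int_0^1w=2$, this proves
\eqref{eqn:area}.

The sets $\cS_n$ and $\cS_n'$ are translates of
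$\{(\xi_n(j/k),Z_n(j/k)):1\le j\le k\}$, and $\xi_n$, $Z_n$ are constant on
each interval $((j-1)/k,j/k]$. With all integrals over $(0,1]$, the formula
for the slope therefore reads, for $k\ge2$,
\begin{equation}\label{eqn:slope}
LS(\cS_n)=LS(\cS_n')=
\frac{\int\xi_nZ_n-\int\xi_n\int Z_n}{\int\xi_n^2-\bigl(\int\xi_n\bigr)^2}.
\end{equation}
We have $0\le\xi_n(t)\le-\log t$ and $\xi_n(t)\to-\log t$. Dominated
convergence gives $\int\xi_n\to1$, $\int\xi_n^2\to2$ and
$\int\xi_nz\to2/\alpha$, while $\int z=1/\alpha$. Since $1\le w$ and
$\xi_n\le w$, replacing $Z_n$ by $z$ changes each of $\int Z_n$ and
$\int\xi_nZ_n$ by at most $A_n$. So \eqref{eqn:slope} converges in
probability to $(2/\alpha-1/\alpha)/(2-1)=1/\alpha$.
\end{proof}

\begin{Remark}
The consistency of Hill's estimator \citep{Mason}, an input to the earlier
proofs, is here a consequence of \eqref{eqn:area}:
$$\frac1k\sum_{j=1}^k\log\frac{X_{(j)}}{X_{(k)}}
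=\int_0^1Z_n(t)\,dt-Z_n(1)\cinP\frac1\alpha .$$
\end{Remark}

\begin{Remark}
In Propositions \ref{prop:rv} and \ref{prop:slope}, independence served only
to bound the variance of $N_n(y)$. Both proofs therefore apply unchanged to
pairwise independent observations with common distribution $F$, and more
generally to any identically distributed sequence satisfying \eqref{eqn:rv}
and \eqref{eqn:count}. For Hill's estimator, a reduction of this kind to the
tail empirical measure is used by \citet{RS}.
\end{Remark}

\end{document}
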